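# The Computational Cost of Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms with pure differential privacy are often harder to design than their $(\epsilon,\delta)$ counterparts. Yet for one problem after another, covariance estimation included, an efficient pure algorithm has eventually been found. We show that this cannot always happen. Assuming subexponentially secure pairing groups and indistinguishability obfuscation, we construct a covariance release problem and a PAC learning problem on records of $\mathrm{poly}(\lambda)$ bits. Both can be solved in polynomial time with $\delta=2^{-\lambda}$, and in exponential time with $\delta=0$. Neither can be solved in polynomial time with $\delta=0$, from any polynomial number of records. For learning, we determine the smallest efficiently attainable $\delta$ up to a constant factor. On a further task, even concentrated privacy, the guarantee of the Gaussian mechanism, cannot be efficiently turned into pure privacy.

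## 1 Introduction

Differential privacy comes in a pure form, which bounds the privacy loss on every outcome, and an approximate form, which allows a slack $\delta$. Amin et al. [2019] studied the difference for data release. They wanted a private summary of a dataset, computed once, from which many regression models could be trained. They observed that pure algorithms tend to be much harder to implement, gave a practical one for the covariance matrix, and asked for private summaries in other settings.

Later work has made the gap look temporary. Efficient pure algorithms now attain the optimal rates for covariance estimation [Nikolov, 2023; arXiv:2612.11336] and handle several structured problems [Chen et al., 2026]. Many approximate algorithms can be made pure by post-processing [Lin et al., 2025]. If running time is ignored, $\delta$ can be reduced at a polynomial cost in samples for every statistical task with finitely many outcomes [Bun et al., 2023]. This suggests a general question.

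*Suppose a task has an efficient $(\epsilon,\delta)$-private algorithm with negligible $\delta$, and an inefficient pure algorithm. Must it have an efficient pure algorithm, if we allow polynomially more data?*

Under cryptographic assumptions the answer is no, both for data release and for learning. To our knowledge, these are the first superpolynomial computational separations between pure and approximate privacy. Our results are as follows.

- We give a family of features whose covariance matrix can be summarized in polynomial time with $\delta=2^{-\lambda}$, but by no pure algorithm of circuit size $2^{4\lambda}$ (Theorem 2).
- For every $J\le 2^\lambda$, we give a concept class whose efficient learners on $n$ examples can attain $\delta=\Theta(1/(Jn))$ and no less (Theorem 4). So no general efficient method reduces $\delta$ faster than subsampling does.
- For a task with publicly checkable answers, we prove the separation without obfuscation (Theorem 3).
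- We separate efficient approximate privacy from concentrated privacy (Corollary 1), and efficient concentrated privacy from pure privacy (Theorem 5).

The privacy guarantees of our algorithms are statistical and hold on all inputs. Only the lower bounds use hardness assumptions. The hard problems are built from cryptography, and we do not claim that they arise in practice.

### 1.1 Database Sanitization with Implicit Features

Let records be strings of $r$ bits, and let $\phi_1,\dots,\phi_d:\{0,1\}^r\to[0,1]$ be features. The normalized covariance matrix of a dataset $x_1,\dots,x_n$ has entries

$$\mathbf C_{ab}=\frac1n\sum_{k=1}^n\phi_a(x_k)\phi_b(x_k).$$

The features are *efficient* if $r$ and $\log d$ are polynomial in a size parameter $\lambda$, and $\phi_a(x)$ is the acceptance probability of a fixed randomized polynomial-time algorithm on input $(a,x)$. A *summary* is a circuit mapping $(a,b)$ to a number $\hat{\mathbf C}_{ab}$. It is *$\alpha$-accurate* if $|\hat{\mathbf C}_{ab}-\mathbf C_{ab}|\le\alpha$ for all $a,b$.

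Such a summary gives the covariance of any $s$ features to Frobenius error $s\alpha$. By Lemma 1 of Amin et al. [2019], it therefore supports ridge regression on every small set of features at no further privacy cost.

When $d$ is polynomial, the Laplace mechanism is efficient and needs polynomially many records. A superpolynomial separation thus requires implicit features. Even then, there is no statistical obstacle. For $n\ge\mathrm{poly}(r,\log d,1/\alpha,1/\epsilon)$, the $\epsilon$-private algorithm of Blum et al. [2013] outputs $O(\alpha^{-2}\log d)$ synthetic records that preserve every entry to within $\alpha/2$ with high probability. Estimating their features with a fixed polynomial-length list of random strings gives an $\alpha$-accurate summary.

### 1.2 Related Work

Pure and approximate privacy are known to differ in sample complexity [Hardt and Talwar, 2010; Beimel et al., 2013]. For learning and query release with polynomial-length descriptions, those gaps are polynomial. Georgiev and Hopkins [2022] show that efficient pure learners for parities cannot have optimal dependence on the failure probability unless $\mathrm{RP}=\mathrm{NP}$. Noivirt et al. [2026] use this to limit conversions from replicability to pure privacy. Efficient pure learners for parities still exist with polynomially many samples.

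Cryptographic hardness of data release goes back to the connection with traitor tracing [Dwork et al., 2009]. It was developed with obfuscation by Boneh and Zhandry [2014] and Kowalczyk et al. [2016]. Goyal et al. [2018] observed that tracing need only succeed with small probability. Bun and Zhandry [2016] gave an efficiently learnable class with no efficient private learner. These results also rule out approximate privacy with negligible $\delta$. We need a problem that is traceable and yet has an efficient, statistically private solution.

The closest precedent for Theorem 3 is Bun et al. [2016], who use proofs of possession of a signature to separate computational from statistical privacy. Bun et al. [2023] separate efficient privacy from replicability, on a task of rerandomizing ciphertexts. Neither result compares different values of $\delta$.

Our cryptographic ingredients come from earlier work.

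- Lemma 2 is the proof system of Groth and Sahai [2008] with a key that varies from proof to proof, as in Malkin et al. [2011].
- Proofs that hide statistically except in a rare, undetectable mode are due to Kalai et al. [2018]. Lombardi et al. [2020] build them from pairings.
- Our locks are witness encryptions [Garg et al., 2013]. Their analysis uses linear tracing [Boneh et al., 2006], punctured programs [Sahai and Waters, 2014], and a second-moment argument like that of Kowalczyk et al. [2016].
- Attaching proofs to examples, so that learning works under every distribution, follows Bun and Zhandry [2016].
- Lemma 5 combines the oblivious transfer of Naor and Pinkas [2001] with the randomization of Kilian [1988].

## 2 Preliminaries

Datasets are *neighbors* if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if, for all neighbors $X,X'$ and all functions $g$ with values in $[0,1]$,

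$$\mathbb E\,g(\mathcal A(X))\le e^\epsilon\,\mathbb E\,g(\mathcal A(X'))+\delta.\tag{1}$$

It is *pure* if $\delta=0$. It is *$\rho$-concentrated* ($\rho$-zCDP) if its output laws $P,P'$ on neighbors satisfy $\mathbb E_P[(P/P')^t]\le e^{\rho t(t+1)}$ for all $t>0$. Pure $\epsilon$-privacy implies $(\epsilon^2/2)$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy for every $\delta>0$ [Bun and Steinke, 2016].

Our lower bounds apply to randomized circuits, whose size includes their inputs. Our algorithms draw exactly from explicit finite distributions. Fair coins approximate each of their probabilities to within a factor $1\pm2^{-\mathrm{poly}}$, which changes the privacy parameters negligibly.

**Thresholded Histogram.** Suppose each record contributes one string or nothing, and let $n_v$ count the string $v$. For an integer $\theta\ge1$, set $\hat n_v=n_v+Z_v$. The $Z_v$ are independent, with $\Pr(Z_v=z)\propto e^{-\epsilon|z|/2}$ on the integers $|z|\le\theta$. We *keep* $v$ if $\hat n_v>2\theta$. Absent strings are never kept, so this standard procedure is efficient.

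**Lemma 1.** *Every kept string has $n_v>\theta$, and every string with $n_v>3\theta$ is kept. Let $P,P'$ be the laws of $\hat n$ on two neighbors. Then $P\le e^\epsilon P'$ on the support of $P'$, and $P$ has mass at most $2e^{-\epsilon\theta/2}$ outside it.*

*Proof.* The first claims follow from $|Z_v|\le\theta$. At most two counts change, each by one. Each change contributes a factor of at most $e^{\epsilon/2}$, unless its noise equals one particular endpoint. That happens with probability at most $e^{-\epsilon\theta/2}$. $\square$

**Cryptographic Assumptions.** A primitive is *$\mu$-secure* if circuits of size $1/\mu$ break it with advantage at most $\mu$. It is *subexponentially secure* if, for some $c>0$, it is $2^{-\kappa^c}$-secure for all large security parameters $\kappa$.

**Assumption 1 (SXDH).** *One can efficiently generate groups $G_1,G_2$ of prime order $p>2^\kappa$, with generators $g_1,g_2$ and a nondegenerate bilinear pairing. Group descriptions and membership are efficiently checkable, and elements have unique encodings. Write $[M]_t$ for the entrywise power $g_t^M$. For $t=1,2$ and uniform $a,b,c$, the triples $[a,b,ab]_t$ and $[a,b,c]_t$ are subexponentially indistinguishable.*

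**Assumption 2 (Obfuscation).** *There is a randomized polynomial-time map $\mathcal O$ on circuits that always preserves the function computed. For polynomial-size circuits $P,P'$ of equal size computing the same function, $\mathcal O(P)$ and $\mathcal O(P')$ are subexponentially indistinguishable.*

Jain et al. [2021] derive obfuscation from subexponential versions of SXDH, LWE, LPN and local pseudorandom generators. Assumption 1 gives the following standard tools, with subexponential security.

- A commitment $\mathrm{Com}(b;s)$ that hides $b$ and can never be opened to two different values. ElGamal encryption provides one.
- A pseudorandom function $F_K$ that can be *punctured* [Boneh and Waters, 2013]. For any $\tau$ there is a key $K\{\tau\}$ that evaluates $F_K$ everywhere except at $\tau$. Given this key, $F_K(\tau)$ is indistinguishable from uniform.
- A signature scheme that is unforgeable under chosen-message attacks [Rompel, 1990].

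Except in Appendix D, we take $\kappa\ge\lambda$ to be a polynomial in $\lambda$ for which everything is $\mu$-secure with $\mu=2^{-\lambda^2}$. We set $N=2^{10\lambda}$ and fix an efficiently computable integer $J=J(\lambda)$ in $[1,2^\lambda]$. All statements are for sufficiently large $\lambda$. Every distinguisher below has size $2^{O(\lambda)}$, which is less than $1/\mu$.

## 3 Anonymous Tokens for Covariance Release

Our algorithm replaces a record by a proof that the record is valid. The proof is made in one of $J$ *sectors*, chosen at random. In all but two sectors, it is independent of which valid record was used. An exceptional sector can expose the record, and an efficient algorithm cannot tell which sectors are exceptional.

A *key* consists of a group description and elements $[a_1,b_1,z_1]_1$, $[a_2,b_2,z_2]_2$. It is *well formed* if the description and the elements pass their checks and $p>J$. For a sector $j\in[J]$, put

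$$U_t=\begin{pmatrix}1&b_t\\a_t&z_t+j\end{pmatrix},\qquad t=1,2.$$

The sector is *singular* if either matrix is singular. In a *random key*, all six exponents are uniform. In a key *bound to $j$*, the $a_t,b_t$ are uniform and $z_t=a_tb_t-j$.

**Lemma 2.** *There are polynomial-time algorithms for proving, verifying, extracting and simulating, with the following properties for every well-formed key, sector $j$ and Boolean circuit $W$.*

*(a) A proof made from an input $w$ with $W(w)=1$ is always accepted.*

*(b) At most two sectors are singular. In any other sector, the law of the proof is the same for all satisfying $w$. The simulator samples this law from the six exponents, without $w$.*

*(c) If the key is bound to $j$, the extractor uses $a_1$ to map every accepted proof in sector $j$ to a satisfying input. Verification and extraction are deterministic.*

*(d) Under Assumption 1, a random key and a key bound to $j$ can be distinguished with advantage at most $2\mu$.*

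A *header* $H$ is a string specifying a key and a circuit $W_H$. A record $x=(H,w)$ is *valid* if the key is well formed and $W_H(w)=1$. A *token* for $H$ is a pair $(j,\pi)$. It is *valid* if $\pi$ is an accepted proof for $W_H$ in sector $j$. For a valid record, $\mathrm{Token}(x)$ picks $j$ uniformly and makes a proof from $w$.

---

**Algorithm 1** Anonymous Token Release

---

**Input:** Records $x_1,\dots,x_n$ and parameters $\epsilon,\theta,k$.

1. Run the thresholded histogram on the headers of the valid records.
2. For each kept header $H$, repeat $k$ times:

   (a) Choose a valid record $x$ with header $H$ uniformly at random.

   (b) Draw two independent tokens from $\mathrm{Token}(x)$.
3. Output the kept headers, their noisy counts, and the pairs of tokens.

---

**Theorem 1.** *Algorithm 1 is $\big(\epsilon,\;2e^{-\epsilon\theta/2}+8k/(\theta J)\big)$-private. If $\epsilon\le1$ and $\theta\ge(4/\epsilon)\ln(4J/\epsilon)$, then $2e^{-\epsilon\theta/2}\le1/(\theta J)$.*

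We now show that a term of order $1/(Jn)$ is unavoidable. The difficulty is that a summary is an arbitrary circuit. It may combine many tokens, or contain nothing recognizable as a token. We therefore study only its input-output behavior.

For $i\in[N]$, define the *credential* $c_i=(i,F_K(i))$ and the circuit

$$\mathrm{Check}_K(i,s)=\mathbf 1\big[\mathrm{Com}(1;s)=\mathrm{Com}(1;F_K(i))\big].$$

An *honest header* consists of a random key and $V=\mathcal O(\mathrm{Check}_K)$, for random $K$. Its circuit asks for two different credentials:

$$W_H(i,s,i',s')=\mathbf 1[i\ne i']\wedge V(i,s)\wedge V(i',s').$$

Let $P_j$ accept exactly the valid tokens whose sector is at least $j$. A *lock* for the bit 1 is $L_1=\mathcal O(P_1)$, and a lock for 0 is $L_0=\mathcal O(P_{J+1})$. Anyone who knows $H$ can make locks, and $L_b(t)=b$ for every valid token $t$. Before obfuscation, each circuit is padded to the size of its variants defined below. These sizes depend only on $\lambda$.

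In the *decoding experiment*, we draw an honest header and uniformly random distinct indices $i_0,\dots,i_m$. An algorithm $\mathcal A$ of size at most $2^{5\lambda}$ receives $H,c_{i_1},\dots,c_{i_m}$ and outputs a randomized circuit $h$. Its advantage is

$$\mathrm{Adv}=\Pr[h(c_{i_0},L_1)=1]-\Pr[h(c_{i_0},L_0)=1].$$

The extra credential $c_{i_0}$ will be needed for learning.

Consider this experiment with the key bound to $j$. From a valid token in sector $j$, we can extract two distinct indices. Call the first one that differs from $i_0$ the token's *suspect*. For $0\le\tau\le N$, let $R_\tau$ accept the valid tokens in sectors above $j$, and the valid tokens in sector $j$ whose suspect exceeds $\tau$. For $\tau\in[N]$, define

$$\Delta_\tau=\Pr[h(c_{i_0},\mathcal O(R_{\tau-1}))=1]-\Pr[h(c_{i_0},\mathcal O(R_\tau))=1].$$

These probabilities are over the coins of $h$ and of the displayed obfuscations only, so $\Delta_\tau$ is a random variable.

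**Lemma 3.** *Let the key be bound to $j$. Fix any indices $i_0,\dots,i_m$, not necessarily distinct. If $\tau=i_0$ or $\tau\notin\{i_0,\dots,i_m\}$, then $\mathbb E|\Delta_\tau|\le3\sqrt\mu$.*

The next lemma is the center of the argument. It removes the sectors one at a time, making each in turn the exceptional one.

**Lemma 4.** *Suppose that, for every fixed header, $\mathcal A$ is $(\epsilon,\delta)$-private in its $m$ credentials, with $\epsilon\le\lambda$. Then $\mathrm{Adv}\le Jm\delta+o(1)$.*

*Proof.* Fix the distinct indices, and write $p(P)=\Pr[h(c_{i_0},\mathcal O(P))=1]$. Then

$$\mathrm{Adv}=\sum_{j=1}^J\big(p(P_j)-p(P_{j+1})\big).$$

In the $j$th term, replace the random key by one bound to $j$. Neither circuit uses the exponents of the key, so by Lemma 2(d) the term changes by at most $4\mu$. Now $R_0$ computes the same function as $P_j$, and $R_N$ computes the same function as $P_{j+1}$. Substituting them costs $2\mu$. The term is therefore at most $6\mu+\sum_{\tau=1}^N\mathbb E|\Delta_\tau|$.

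If $\tau\notin\{i_1,\dots,i_m\}$, Lemma 3 bounds the summand by $3\sqrt\mu$.

Otherwise $\tau=i_k$ for exactly one $k\ge1$. Replace the $k$th credential by $c_{i_0}$. This gives a neighboring input to which Lemma 3 applies. Given the header and all its secrets, $|\Delta_\tau|$ is a fixed function of $h$ with values in $[0,1]$. Applying (1) and then averaging gives $\mathbb E|\Delta_\tau|\le3e^\epsilon\sqrt\mu+\delta$.

Summing over $\tau$ and $j$,

$$\mathrm{Adv}\le Jm\delta+J\big(6\mu+3Ne^\epsilon\sqrt\mu\big)=Jm\delta+2^{O(\lambda)-\lambda^2/2}.\qquad\square$$

We can now define the features. Records have the format $(H,i,s,i',s')$, where $H$ is any string of the length of an honest header. A feature is indexed by a header $H$ and any Boolean circuit $L$ of the size of a lock:

$$\phi_{H,L}(x)=\begin{cases}\Pr[L(\mathrm{Token}(x))=1]&\text{if $x$ is valid with header $H$,}\\0&\text{otherwise.}\end{cases}$$

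**Theorem 2.** *These features are efficient and have the following properties.*

*(a) Let $\alpha,\beta,\epsilon\in(0,1]$ and $n\ge C\ln(4J/\epsilon)/(\alpha\epsilon)$, for a universal constant $C$. An algorithm running in time $\mathrm{poly}(\lambda,n,\log(1/\beta))$ outputs an $\alpha$-accurate summary of every dataset with probability at least $1-\beta$. It is $(\epsilon,\delta)$-private with*

$$\delta=O\!\left(\frac{\log(d/\beta)}{\alpha^3Jn}\right).$$

*(b) Under Assumptions 1 and 2, let $n$ be arbitrary and $\epsilon\le\lambda$. Suppose an $(\epsilon,\delta)$-private circuit of size at most $2^{4\lambda}$ outputs a $\frac13$-accurate summary of every dataset with probability at least $0.9$. Then*

$$\delta\ge\frac1{3Jn}.$$

With $J=2^\lambda$, part (a) attains $\delta=2^{-\lambda}$ from polynomially many records. Part (b) excludes every polynomial-time pure algorithm, although Section 1.1 provides an inefficient one.

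### 3.1 Comparison of Bounds

**Comparison to Purification.** Suppose an $(\epsilon,\delta)$-private algorithm outputs $\ell$ bits, and $\delta\le\gamma(e^\epsilon-1)2^{-\ell}$. Outputting a uniform string with probability $\gamma$ makes it purely $2\epsilon$-private. This is folklore; see Huang and Canonne [2022]. At constant accuracy our outputs have $\ell=\mathrm{poly}(\lambda)$ bits. Thus $\delta=2^{-O(\ell)}$ suffices for efficient purification, while for some constant $c>0$, $\delta=2^{-\ell^c}$ does not.

**Comparison to Amplification.** Subsampling from $t$ times as many records divides $\delta$ by $t$. The amplification of Bun et al. [2023] makes $\delta$ exponentially small with polynomially many records, but uses correlated sampling, which need not be efficient. Theorems 2 and 4 show that no efficient substitute exists in general.

**Expected Running Time.** Rejection sampling does not escape the bound. Stopping an expected polynomial-time machine after $2^{3\lambda}$ steps increases $\delta$ by at most $(1+e^\epsilon)2^{-3\lambda}\mathrm{poly}(\lambda)=o(1/(Jn))$.

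### 3.2 Removing Obfuscation

A *verifiable task* is given by two polynomial-time predicates. One says which records $(H,w)$ are valid. The other says which polynomial-length answers are correct for $H$. The input is drawn independently from a distribution on valid records with a common header $H$. An algorithm *solves* the task if, for every such distribution, it outputs $H$ and a correct answer with probability at least $0.9$.

If correct answers exist, an exponential-time pure algorithm solves the task from $O(|H|/\epsilon)$ records. It selects $H$ by the exponential mechanism and searches for an answer. If $\mathrm P=\mathrm{NP}$, this takes polynomial time, so a separation needs some assumption.

**Theorem 3.** *Under Assumption 1 alone, there is a verifiable task with the following properties. For $\epsilon\le1$ and $n\ge C\ln(4J/\epsilon)/\epsilon$, it has a polynomial-time $(\epsilon,O(1/(Jn)))$-private solution. Every $(\epsilon,\delta)$-private solution of size at most $2^{4\lambda}$ with $\epsilon\le\lambda$ has $\delta\ge1/(2Jn)$.*

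## 4 Learning and Concentrated Privacy

We next consider distribution-free PAC learning with binary labels. The learner may output any circuit. A class of $2^{\mathrm{poly}(\lambda)}$ concepts always has a pure learner with polynomial sample complexity [Kasiviswanathan et al., 2011], so again only running time is at issue.

In our class, an example carries one credential and a lock containing its label. One credential cannot open the lock, but two examples with different indices yield a token that opens all locks.

**Theorem 4.** *Under Assumptions 1 and 2, there is a class of $2^{\mathrm{poly}(\lambda)}$ concepts on $\{0,1\}^{\mathrm{poly}(\lambda)}$, each computed by a polynomial-size circuit, with the following properties.*

*(a) Let $\alpha,\beta,\epsilon\in(0,1]$ and $n\ge C\alpha^{-2}\big(\epsilon^{-1}\ln(4J/\epsilon)+\ln(1/\beta)\big)$. A polynomial-time learner has error at most $\alpha$ with probability at least $1-\beta$, for every concept and distribution. It is $(\epsilon,O(1/(\alpha^2Jn)))$-private.*

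*(b) Let $n$ be arbitrary and $\epsilon\le\lambda$. Every $(\epsilon,\delta)$-private learner of size at most $2^{4\lambda}$ with $\alpha=\beta=0.1$ has $\delta\ge1/(2Jn)$.*

At constant accuracy the two bounds agree up to a constant factor. Varying $J$ gives a hierarchy of classes, ordered by the $\delta$ at which they become efficiently learnable.

A learner is *$\eta$-replicable* if two runs with the same coins and independent samples return the same output with probability at least $1-\eta$.

**Corollary 1.** *For $J=2^\lambda$, this class has a polynomial-time $(\epsilon,2^{-\lambda})$-private PAC learner. It has no polynomial-time PAC learner that is purely $\lambda$-private, or $1$-zCDP, or $0.001$-replicable.*

Algorithm 1 can expose a record completely, with tiny probability. The Gaussian mechanism has no such failure mode, so one might hope that algorithms with its guarantee can always be purified efficiently. They cannot.

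**Theorem 5.** *Under Assumptions 1 and 2, there is a verifiable task that has a polynomial-time $\rho$-zCDP solution for every $\rho\in[\lambda^{-2},1]$. It has no purely $\lambda$-private solution of size at most $2^{4\lambda}$, for any number of records.*

The construction replaces the exposed record by a randomized response about it. The outcome of the response depends on a secret hidden in the header, so an efficient algorithm cannot make it lie more often. To prove this, we add a second channel that exposes an attempted lie. That channel opens only for an index certified to have no credential, so the privacy loss of every valid record stays bounded. The details are in Appendix D.

## 5 Conclusion

Under the stated assumptions, approximate, concentrated and pure privacy define three different classes of efficiently solvable tasks. This holds even among tasks that pure algorithms can solve from polynomially many records. In particular, efficient private summaries of the kind sought by Amin et al. [2019] can exist for exponentially small $\delta$ and fail to exist for $\delta=0$.

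We leave three questions open. Can Theorems 2 and 4 be proved without obfuscation? Does Theorem 5 hold for learning or data release? Does a problem with no cryptographic structure exhibit a superpolynomial gap?

## A Proofs for Anonymous Tokens

*Proof of Lemma 2.* Write $W$ with NAND gates and number its wires $1,\dots,\ell$. Consider vectors $y,y'\in\mathbb Z_p^{\ell+1}$ with $y_0=y'_0=1$, and the following bilinear forms:

- $y_sy'_0-y_0y'_s$ and $y_sy'_s-y_sy'_0$, for each wire $s$;
- $y_sy'_t+y_uy'_0-y_0y'_0$, for each gate with inputs $s,t$ and output $u$;
- $y_{\rm out}y'_0-y_0y'_0$.

They all vanish exactly when $y=y'$ lists the wire values of an accepting computation. Write a typical form as $y^\top\Gamma y'$, and let $e=(0,1)^\top$.

The prover has an accepting vector $v$. It draws $R_1,R_2\in\mathbb Z_p^{2\times(\ell+1)}$, uniform except that column 0 is zero, and sets $D_t=ev^\top+U_tR_t$. For each $\Gamma$, it draws a uniform $S\in\mathbb Z_p^{2\times2}$ and sets

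$$\Pi=R_1\Gamma D_2^\top+SU_2^\top,\qquad\Theta=ev^\top\Gamma R_2^\top-U_1S.$$

The proof consists of $[D_1]_1$, $[D_2]_2$ and all pairs $[\Theta]_1,[\Pi]_2$. These are computable from the key. The verifier checks that column 0 of each $D_t$ is $e$, and uses the pairing to check

$$D_1\Gamma D_2^\top=U_1\Pi+\Theta U_2^\top\quad\text{for every }\Gamma.\tag{2}$$

(a) The two sides of (2) differ by $e(v^\top\Gamma v)e^\top=0$.

(b) Since $J<p$, the determinant $z_t+j-a_tb_t$ vanishes for at most one $j$, for each $t$. Suppose both matrices are invertible. Then columns $1,\dots,\ell$ of $D_1,D_2$ and all the matrices $\Theta$ are independent and uniform. Each $\Pi$ is then determined by (2). The simulator draws the uniform entries and solves (2). It can do this whether or not $W$ is satisfiable.

(c) The row vector $\xi_t=(-a_t,1)$ satisfies $\xi_tU_t=0$ and $\xi_te=1$. Put $y^\top=\xi_1D_1$ and $y'^\top=\xi_2D_2$. Then $y_0=y'_0=1$. Multiplying (2) by $\xi_1$ on the left and $\xi_2^\top$ on the right gives $y^\top\Gamma y'=0$. So $y$ is an accepting computation. The extractor computes $[y]_1$ and reads off its bits.

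(d) Given a challenge $[a,b,c]_t$, form $[a,b,c-j]_t$. Apply Assumption 1 once in each group. $\square$

*Proof of Theorem 1.* Fix two neighbors, and a value of $\hat n$ that is possible for both. Every kept header then has more than $\theta$ valid records in both datasets. The lists of valid records differ for at most two headers, each by one insertion, deletion or replacement.

For such a header, couple the choices in step 2(a) so that they differ with probability at most $1/\theta$. Use the same two sectors in both runs. If the records agree, the tokens can be made equal. By Lemma 2(b), they can also be made equal when neither sector is singular. Hence one repetition differs with probability at most $4/(\theta J)$.

Given $\hat n$, the outputs are therefore within total variation distance $8k/(\theta J)$. Summing over $\hat n$ and using Lemma 1 proves the privacy claim.

Finally, $\theta e^{-\epsilon\theta/4}\le2/\epsilon$. So $2\theta Je^{-\epsilon\theta/2}\le(4J/\epsilon)e^{-\epsilon\theta/4}\le1$ for the stated $\theta$. $\square$

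## B Proofs for Covariance Release and Verifiable Tasks

*Proof of Lemma 3.* Whenever $R_{\tau-1}$ and $R_\tau$ compute the same function, we have $|\Delta_\tau|\le\mu$. Indeed, $h(c_{i_0},\cdot)$ is then a small circuit trying to distinguish their obfuscations. This settles the case $\tau=i_0$, because no suspect equals $i_0$.

Suppose $\tau\notin\{i_0,\dots,i_m\}$. Run $h(c_{i_0},\cdot)$ on two independent obfuscations of $R_{\tau-1}$ to get bits $X_1,X_2$. Run it on two of $R_\tau$ to get $Y_1,Y_2$. The statistic $(X_1-Y_1)(X_2-Y_2)$ lies in $[-1,1]$, has mean $\mathbb E\Delta_\tau^2$, and is computed by a circuit of size $2^{O(\lambda)}$. A $\mu$-secure change to the experiment therefore moves $\mathbb E\Delta_\tau^2$ by at most $2\mu$.

Let $\mathrm{Check}_{K\{\tau\},\tau,y}$ behave like $\mathrm{Check}_K$ on indices other than $\tau$, using the punctured key. On $(\tau,s)$, it tests whether $\mathrm{Com}(1;s)=y$. Make three changes.

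1. Let $V$ obfuscate this circuit, with $y=\mathrm{Com}(1;F_K(\tau))$. The function is unchanged, so Assumption 2 applies.
2. Replace $F_K(\tau)$ by a uniform string $r$. All credentials in the experiment can be computed from $K\{\tau\}$, so punctured security applies.
3. Replace $y$ by $\mathrm{Com}(0;r)$, using the hiding property.

Now $V(\tau,s)=0$ for every $s$. By Lemma 2(c), no valid token in sector $j$ has suspect $\tau$. Thus $R_{\tau-1}$ and $R_\tau$ compute the same function. In the original experiment, $\mathbb E\Delta_\tau^2\le6\mu+\mu^2\le9\mu$. The Cauchy–Schwarz inequality finishes the proof. $\square$

*Proof of Theorem 2.* The features are efficient by their definition.

(a) Run Algorithm 1 with $\theta=\lfloor\alpha n/4\rfloor$ and $k=\lceil2\alpha^{-2}\ln(2d^2/\beta)\rceil$. Theorem 1 gives $\delta\le9k/(\theta J)$.

For features with different headers, answer 0, which is exact. For features with a common header that was not kept, also answer 0. The error there is at most $3\theta/n\le\alpha$.

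For $a=(H,L)$ and $b=(H,L')$ with $H$ kept, let $Y$ be the average of $L(t)L'(t')$ over the $k$ token pairs of $H$. Answer $(\hat n_H/n)Y$. The two tokens in a pair are independent given the record, so $\mathbf C_{ab}=(n_H/n)\,\mathbb EY$. By Hoeffding's inequality and a union bound, $|Y-\mathbb EY|\le\alpha/2$ for all pairs of features with probability at least $1-\beta$. The error is then at most $\theta/n+\alpha/2\le3\alpha/4$, which leaves room for rounding.

(b) Use the decoding experiment with $m=2n$. Group the credentials into $n$ valid records and run the release algorithm. Each credential affects one record, so this is $(\epsilon,\delta)$-private in the credentials.

On a lock $L$, the decoder sets $a=(H,L)$ and outputs $\mathbf 1[\hat{\mathbf C}_{aa}>1/2]$. If $L$ locks the bit $b$, then $\phi_a=b$ on every record, so $\mathbf C_{aa}=b$. Hence $\mathrm{Adv}\ge0.8$. Lemma 4 gives $2Jn\delta\ge0.8-o(1)$. $\square$

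The same proof applies to summaries that only support ridge regression with one feature. The feature whose circuit always accepts equals 1 on this dataset. Regressing $\phi_{H,L}$ on it with penalty $\gamma w^2$ gives the coefficient $b/(1+2\gamma)$, which reveals $b$.

*Proof of Theorem 3.* A header consists of a key and a signature verification key. The circuit $W_H(i,\sigma)$ checks that $\sigma$ is a signature on $i\in[N]$. The correct answers are the valid tokens. Algorithm 1 with $k=1$ and $\theta=\lfloor n/4\rfloor$ always succeeds and has the stated privacy.

For the lower bound, use a random key and a fresh signing key. Let each record contain a signature on a uniform index. The indices are distinct except with probability $n^2/N=o(1)$, so we may fix distinct indices $i_1,\dots,i_n$ for which the algorithm succeeds with probability $0.9-o(1)$.

Consider the event that the output is a valid token in sector $j$. Binding the key to $j$ changes its probability by at most $2\mu$. On this event, extraction yields a signed index $i$.

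If $i$ is none of the $i_k$, we have a forgery, which has probability at most $\mu$. Now fix $k$, and replace the $k$th record by a fixed string. Extracting $i_k$ is then also a forgery. By (1), the probability of extracting $i_k$ from the original input is at most $e^\epsilon\mu+\delta$. Summing over $k$ and $j$ gives

$$0.9-o(1)\le J\big(3\mu+n(e^\epsilon\mu+\delta)\big)=Jn\delta+o(1).\qquad\square$$

## C Proofs for Learning

An *extended header* is $\bar H=(H,k',\mathit{com})$, where $k'$ is a second key and $\mathit{com}$ is a commitment. Let $f_{K'}(i)$ denote the first bit of $F_{K'}(i)$. An example has the form

$$x=(\bar H,i,s,L,\pi).$$

It is *certified* if both keys are well formed, $V(i,s)=1$, and $\pi$ is accepted under $k'$ in sector 1. The circuit for $\pi$ takes $K'$ and two strings of coins. It checks that they produce $\mathit{com}$ as a commitment to $K'$, and $L$ as a lock for $f_{K'}(i)$ under $H$.

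The class has one concept for each $\bar H$ in which $H$ is a possible honest header, $k'$ is bound to sector 1, and $\mathit{com}$ commits to some $K'$. This concept gives the label $f_{K'}(i)$ to certified examples beginning with $\bar H$. It labels all other examples 0.

Concepts have polynomial-size circuits. By Lemma 2(c) and the binding property, every certified example beginning with $\bar H$ satisfies

$$L(t)=f_{K'}(i)\quad\text{for every valid token }t\text{ for }H.\tag{3}$$

*Proof of Theorem 4(a).* Set $\theta=\lfloor\alpha^2n/50\rfloor$. Call a training example *good* if it is certified and labeled 1. The learner spends $\epsilon/2$ on each of two steps.

1. Run the thresholded histogram on the pairs $(\bar H,i)$ of the good examples.
2. Split the sample into consecutive pairs. From each pair of good examples with a common $\bar H$, form the record $(\bar H,i,s,i',s')$. Let every other pair give an invalid record. Run Algorithm 1 with $k=1$.

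The hypothesis labels an example 1 if it is certified and one of the following holds:

- Its pair $(\bar H,i)$ was kept in step 1.
- A token $t$ was released for $\bar H$, and $L(t)=1$.

Lemma 1, Theorem 1 and composition give $\delta\le10/(\theta J)$ on all inputs.

Suppose the data are labeled by a concept in the class. Every good example has the concept's extended header. By (3), the hypothesis has no false positives. Let $p_i$ be the mass of positive examples with index $i$. Put $p=\sum_ip_i$ and $p_*=\max_ip_i$. If $p\le\alpha$ we are done, so assume $p>\alpha$.

If $p-p_*<\alpha/2$, then $p_*>\alpha/2$. By a Chernoff bound, the heaviest index occurs in at least $\alpha n/4>3\theta$ good examples with probability at least $1-\beta$. It is then kept, and the error is at most $p-p_*$.

Otherwise, a pair forms a valid record with probability

$$p^2-\sum_ip_i^2\ge p(p-p_*)\ge\alpha^2/2.$$

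With probability at least $1-\beta$, there are at least $\alpha^2n/10>3\theta$ valid records. A token is then released, and by (3) the error is zero. $\square$

*Proof of Theorem 4(b).* Draw a concept at random, with $K'$ independent of $K$. Draw each example by choosing $i$ uniformly, setting $s=F_K(i)$, and making a fresh lock and proof. The hypothesis agrees with the label of a fresh test example with probability at least $0.81$. Each of the following changes alters this probability by $o(1)$.

1. Replace $k'$ by a random key, using Lemma 2(d).
2. Simulate all proofs under $k'$. By Lemma 2(b), this changes nothing unless sector 1 is singular, which has probability at most $2^{1-\kappa}$.
3. Replace $\mathit{com}$ by a commitment to zeros. Its opening is no longer used.
4. Replace $f_{K'}$ by a random function.
5. Condition the $n+1$ indices on being distinct, at a cost of at most $(n+1)^2/N$.

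The labels are now independent fair bits. We turn this into an algorithm for the decoding experiment with $m=n$.

Given $H$ and the credentials, the algorithm generates $k'$ with its exponents, and generates $\mathit{com}$. It extends each credential to a labeled example, using a random bit, a lock for that bit, and a simulated proof. It then runs the learner. Its decoder completes $(c_{i_0},L)$ to an example with a simulated proof and applies the hypothesis.

This algorithm has size at most $2^{5\lambda}$. For fixed auxiliary coins, each credential affects one example, so it is $(\epsilon,\delta)$-private. The agreement probability equals $\frac12+\frac12\mathrm{Adv}$. Hence $\mathrm{Adv}\ge0.62-o(1)$, and Lemma 4 gives $\delta\ge1/(2Jn)$. $\square$

*Proof of Corollary 1.* The positive claim follows from $\delta\le10/(\theta J)$. The pure case is Theorem 4(b). A $1$-zCDP learner is $(\lambda,e^{-2\lambda})$-private, which also contradicts that theorem for polynomial $n$.

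For replicability we follow Ghazi et al. [2021]. Take $\alpha=0.1$ and $\beta=0.001$. For coins $r$, let $q_r$ be the probability of the most likely output. Replicability gives $\mathbb Eq_r\ge0.999$. So with probability at least $0.98$ over $r$, we have $q_r\ge0.9$ and that output is accurate.

Run the learner with common coins on $16\lambda$ disjoint samples. Apply the thresholded histogram to the outputs, with $\epsilon=1$ and $\theta=4\lambda$. For such $r$, with probability $1-o(1)$ the most likely output is the only one kept. The resulting learner is $(1,2e^{-2\lambda})$-private, again a contradiction. $\square$

## D Proofs for Concentrated Privacy

**Lemma 5.** *Let $f(x,z)$ be computed by circuits of polynomial size and logarithmic depth. Under Assumption 1, there are efficient algorithms with the following properties.*

- *From $z$ one makes a query $\omega$ and a decoding key. The query hides $z$ with subexponential security.*
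- *From $\omega$ and $x$ one makes a randomized reply. It decodes to $f(x,z)$ for every choice of coins.*
- *Well-formed queries are efficiently recognizable. For every well-formed $\omega$ there is a string $z$ such that the law of the reply depends on $x$ only through $f(x,z)$.*

*Proof.* For each bit $z_k$, the query contains $[a,b,c]_1$ with fresh uniform $a,b$ and $c=ab-z_k$. For $\beta\in\{0,1\}$, put $U^\beta=\left(\begin{smallmatrix}1&b\\a&c+\beta\end{smallmatrix}\right)$. Encrypt a bit $m$ under $(k,\beta)$ as $[me+U^\beta r]_1$, with $r$ uniform. For $\beta=z_k$, applying $(-a,1)$ recovers $m$. Hiding follows from Assumption 1, one bit at a time.

Any list of triples in a valid group is well formed. In each triple, at most one $U^\beta$ is singular. Define $z_k$ to be that $\beta$, or 0 if there is none. Encryptions under $(k,1-z_k)$ are then uniform.

By Barrington [1989], each output bit of $f$ is encoded by a product of polynomially many elements of $S_5$. The product is the identity or a fixed 5-cycle, according to the bit. Once $x$ is fixed, the $t$th factor is $g_{t,z_{k(t)}}$, where the positions $k(t)$ do not depend on $x$.

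Draw uniform $\sigma_t\in S_5$, with the first and last equal to the identity. For each $t$ and $\beta$, the reply encrypts $\sigma_{t-1}^{-1}g_{t,\beta}\sigma_t$ under $(k(t),\beta)$. The elements selected by $z$ are uniform subject to their product, and the others are perfectly hidden. $\square$

We now prove Theorem 5.

**Parameters.** Keep $N=2^{10\lambda}$, and put $M=2^{12\lambda}$ and $Q=2^{\lambda^5}$. Enlarge $\kappa$ so that the obfuscator, pseudorandom function, commitment and queries are $\mu$-secure with $\mu=2^{-\lambda^6}$.

Let $\ell$ be the resulting length of a credential, and put $J=2^{\lambda^3\ell^2}$. Take the key of Lemma 2 in separate, larger groups, of order greater than $J$, that are $\mu/(2J)$-secure. All lengths remain polynomial in $\lambda$.

**The Task.** A header contains the group descriptions, a circuit $V$, two queries $\omega_1,\omega_2$, and a key. A record $(H,i,s)$ is valid if the header is well formed and $V(i,s)=1$.

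A *certificate against $\tau$* consists of $\tau$ and strings $K^*,r,r'$ satisfying

$$V=\mathcal O\big(\mathrm{Check}_{K^*,\tau,\mathrm{Com}(0;r)};r'\big),$$

together with all wire values of a circuit checking this equation. It can be verified in logarithmic depth. It implies that $V(\tau,s)=0$ for every $s$.

To answer from a valid credential $(i,s)$, independently draw a uniform $q\in[Q]$, uniform $r_1,r_2\in[M]$, and a uniform pair of distinct indices $v_1,v_2\in[N]$. Make independent replies $y_1,y_2$ to the two queries, for the following functions.

- The hidden input of $\omega_1$ is $(q^*,u)\in[Q]\times[M]$. The value $f_1$ is $\bot$ if $q\ne q^*$. Otherwise it is $v_1$ if $r_1=u$, it is $v_2$ if $r_1\ne u=r_2$, and it is $i$ in the remaining case.
- The hidden input of $\omega_2$ is a purported certificate. The value $f_2$ is $(t,r_t)$ if it is a certificate against $v_t$, and is $\bot$ otherwise. At most one $t$ qualifies.

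Then choose a uniform sector $j$. In that sector, make a proof $\pi$ that $(q,y_1,y_2)$ arises in this way from some valid credential and some coins. The answer is $(q,y_1,y_2,j,\pi)$. It is correct if $\pi$ is accepted.

**Lemma 6.** *Fix any well-formed header, with hidden inputs as in Lemma 5, and any two valid credentials. On nonsingular sectors, their answer distributions agree where $q\ne q^*$, and are within a factor $MN$ where $q=q^*$.*

*Proof.* In a nonsingular sector, Lemmas 2(b) and 5 show that the answer is a fixed randomized function of $(q,f_1,f_2)$. The pair $(q,f_2)$ does not depend on the credential. If $q\ne q^*$, neither does $f_1$.

Condition on $q=q^*$ and on $f_2$. Let the credentials have indices $i\ne i'$. If $f_2=(1,u)$, then $f_1=v_1$ for both. Otherwise, the only value of $f_1$ that can be more likely under $i$ than under $i'$ is $i$ itself. It suffices to show that this value has probability at least $1/(MN)$ under $i'$.

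Since $i$ has a valid credential, there is no certificate against it. If $f_2$ is $\bot$ or $(2,r_2)$, the event $\{r_1=u,\ v_1=i\}$ has conditional probability at least $1/(MN)$. If $f_2=(1,r_1)$ with $r_1\ne u$, the same holds for $\{r_2=u,\ v_2=i\}$. In each case the event forces $f_1=i$. $\square$

**The Concentrated Algorithm.** Put $\epsilon=\sqrt\rho$. Select $H$ among all strings of header length with probability proportional to $e^{\epsilon n_H/2}$, where $n_H$ counts its valid records. This is $\epsilon$-private. It is efficient because at most $n$ counts are nonzero.

With probability $0.99$, choose the credential of a uniform valid record with header $H$, or a blank if there is none. With probability $0.01$, choose uniformly among the blank and all $\ell$-bit strings. Output $H$, together with an answer if the choice is valid and $\bot$ otherwise. This solves the task from $O(|H|/\epsilon)$ records.

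Fix two neighbors. Write the privacy loss as $Z=Z_H+Z'$, where $|Z_H|\le\epsilon$ is the loss from selecting $H$. Given $H$, every possible choice has probability at least $1/(100(2^\ell+1))$. So always

$$Z'\le\Lambda_2:=\ln\big(100(2^\ell+1)\big).$$

Call a header *exceptional* if it has a valid record in only one of the two datasets. There are at most two such headers. Each has weight at most $e^{1/2}$, out of a total of at least $2^{|H|}\ge J$. Let $E_2$ be the event that the header is exceptional or the sector is singular. Then $\Pr(E_2)\le6/J$.

For any other header, the choice is valid with the same probability on both datasets. Let $E_1$ be the event that $E_2$ fails and the answer has $q=q^*$. Then $\Pr(E_1)\le1/Q$. By Lemma 6, $Z'\le\Lambda_1:=\ln(MN)$ on $E_1$, and $Z'=0$ outside $E_1\cup E_2$. For $t>0$, it follows that

$$\mathbb Ee^{tZ}\le e^{\epsilon^2t(t+1)/2}+\sum_{k=1}^2\Pr(E_k)\,e^{t\epsilon}(e^{t\Lambda_k}-1).$$

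We also have

$$e^{t\epsilon}(e^{t\Lambda}-1)\le t\Lambda e^{t(\Lambda+1)}\le t\Lambda\,e^{(\Lambda+1)^2/(2\epsilon^2)}\,e^{\epsilon^2t^2/2}.$$

Here $\epsilon\ge1/\lambda$, $\Lambda_1=O(\lambda)$ and $\Lambda_2=O(\ell)$. Our choices of $Q$ and $J$ therefore give $\Pr(E_k)\Lambda_ke^{(\Lambda_k+1)^2/(2\epsilon^2)}\le\epsilon^2/4$ for both $k$. Hence

$$\mathbb Ee^{tZ}\le e^{\epsilon^2t(t+1)/2}\,(1+t\epsilon^2/2)\le e^{\rho t(t+1)},$$

and the algorithm is $\rho$-zCDP.

**The Lower Bound.** Suppose a purely $\lambda$-private circuit of size at most $2^{4\lambda}$ solves the task. Generate a header with a random key and $V=\mathcal O(\mathrm{Check}_K)$. Let $\omega_1$ hide a uniform pair $(q^*,u)$, and let $\omega_2$ hide zeros. Records are credentials with uniform indices. As in Theorem 3, fix distinct indices for which the success probability is $0.9-o(1)$. Let $Y_1,Y_2$ be the decodings of the replies in the output.

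We use the following soundness fact, here and in the modified experiments below.

> Let $E$ be an event that can be tested efficiently from the output and the header's secrets, without the exponents of the key. Suppose $E$ implies that the statement proved by $\pi$ is false. Then $\Pr(\text{correct and }E)\le\mu$.

To see this, consider answers in a fixed sector $j$. With the key bound to $j$, their probability is zero by Lemma 2(c). With a random key, it is at most $\mu/J$ by Lemma 2(d). Now sum over $j$.

Replacing $\omega_1$ by a query for a fixed string makes $q^*$ independent of the output. So the answer is correct and has $q=q^*$ with probability at least $(0.9-o(1))/Q-\mu$. A true statement with $q=q^*$ has $Y_1\in[N]$. By soundness,

$$\sum_{\tau\in[N]}\Pr(\text{correct and }Y_1=\tau)\ge\frac{0.8}{Q}.\tag{4}$$

Next consider any fixed list of indices that omits $\tau$. Make the three changes to $V$ from the proof of Lemma 3. The experiment now holds a certificate against $\tau$. As a fourth change, let $\omega_2$ hide that certificate. The event in (4) does not use the decoding key of $\omega_2$, so the four changes cost at most $4\mu$.

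In the new experiment, $\tau$ has no valid credential. A true statement with $Y_1=\tau$ must therefore have $q=q^*$, and $v_t=\tau$, $r_t=u$ for some $t$. In that case $Y_2=(t,u)$. By soundness, at a further cost of $\mu$, it suffices to bound

$$\Pr\big(q=q^*\text{ and }Y_2\in\{(1,u),(2,u)\}\big).$$

This event does not use the decoding key of $\omega_1$. Replace $\omega_1$ by a query for a fixed string, at a cost of $\mu$. The pair $(q^*,u)$ is now independent of $(q,Y_2)$, so the probability is at most $1/(QM)$. Thus, on every list that omits $\tau$,

$$\Pr(\text{correct and }Y_1=\tau)\le\frac1{QM}+6\mu.$$

Our list of distinct indices either omits $\tau$ or is a neighbor of a list that does. Apply pure privacy with the header and its secrets fixed, and sum over $\tau$. The left side of (4) is at most

$$Ne^\lambda\left(\frac1{QM}+6\mu\right)=o(1/Q),$$

since $Ne^\lambda/M=(e/4)^\lambda$. This contradicts (4) and proves Theorem 5. $\square$
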